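# Limits of the sensitivity theorem for the maximum likelihood estimate of a signal with given modulus of continuity

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 49K40, 49Q22.

*Key words and phrases.* White noise model, maximum likelihood method, sensitivity, lower bounds.

**Abstract.** A theorem of Milstein and Nussbaum shows that the maximum likelihood estimate of a Lipschitz signal changes little when the observed path changes little. We study how far this extends to signals with a given modulus of continuity $\omega$. For every concave $\omega$ and every finite $r$, the largest change of the estimate in $L_r$ caused by a uniform change $\delta$ of the data has the exact order $\min_N(\omega(1/N)+N\delta)$. Three lower bounds mark the limits of this result. For concave $\omega$, closeness of the data in $L_q$, $q<\infty$, suffices only if the signals are Lipschitz. Without concavity, stability fails for a modulus arbitrarily close to $t^\alpha$, $0<\alpha<1$. For $t^\alpha$ itself, the largest change in the uniform norm carries an extra logarithmic factor, which we determine up to an iterated logarithm.

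## 1. Introduction

Suppose that a signal $x$ from a known class $\mathbf K$ is observed in white noise,

$$da(t)=x(t)\,dt+\varepsilon\,dw(t),\quad 0\le t\le1,\quad a(0)=0. \tag{1.1}$$

The maximum likelihood estimate minimizes over $\mathbf K$ the functional

$$I=\frac12\int_0^1x^2(t)\,dt-\int_0^1x(t)\,da(t). \tag{1.2}$$

Milstein and Nussbaum [7] compute it after replacing $a$ by a smoother path $\bar a$. They justify the replacement by a sensitivity theorem [7, Theorem 2.1]. In the class $|x'|\le M$, if $a$ and $\bar a$ agree at the endpoints and $\|a-\bar a\|_1\le\delta\le M/3$, then the two estimates differ by at most $(4\delta M)^{1/2}$ in $L_2$ and by at most $(24\delta M^2)^{1/3}$ uniformly.

We ask whether such a theorem survives for rougher signals. A *modulus* is a continuous, nondecreasing, subadditive function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Let $\mathbf K_\omega$ be the class of functions on $[0,1]$ with

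$$|x(t)-x(s)|\le\omega(|t-s|)\quad\text{for all }s,t. \tag{1.3}$$

Call data $a$ *regular* if $a$ is absolutely continuous, $a(0)=0$ and $a'\in L_2$. The minimizer $\hat x(a)$ of (1.2) is then the $L_2$-projection of $a'$ on $\mathbf K_\omega$. We measure its sensitivity by

$$\Omega_r(\delta)=\sup\{\|\hat x(a)-\hat x(\bar a)\|_r:\ a,\bar a\text{ regular},\ \|a-\bar a\|_\infty\le\delta\}. \tag{1.4}$$

The proof in [7] shows that the two functionals are uniformly close on the class. This is false once $\omega(t)/t$ is unbounded, since the total variation is then unbounded on $\mathbf K_\omega$. Nevertheless, we show in Sections 2 and 3 that for every concave $\omega$

$$\Omega_r(\delta)\asymp\min_{N\ge1}\big(\omega(1/N)+N\delta\big),\quad 1\le r<\infty, \tag{1.5}$$

with constants depending only on $r$. For $\omega(t)=t^\alpha$ this order is $\delta^{\alpha/(1+\alpha)}$.

The remaining sections show that each restriction in (1.5) is needed. In Section 4 we prove that, for concave $\omega$, the uniform distance between the data can be replaced by an $L_q$ distance, $q<\infty$, only if $\omega(t)/t$ is bounded. We also construct, for each $\alpha\in(0,1)$, a nonconcave modulus $\omega(t)\sim t^\alpha$ for which $\Omega_1(\delta)$ does not tend to zero. In Section 5 we prove that (1.5) is false for $r=\infty$. For $\omega(t)=t^\alpha$, $0<\alpha<1$, and small $\delta$,

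$$c\left(\frac{\delta^\alpha\log(1/\delta)}{\log\log(1/\delta)}\right)^{\frac1{1+\alpha}}\le\Omega_\infty(\delta)\le C\big(\delta^\alpha\log(1/\delta)\big)^{\frac1{1+\alpha}}. \tag{1.6}$$

Thus the power of the logarithm is exact. We do not close the remaining $\log\log$ gap. Like the theorem in [7], these results concern worst-case data, and our examples are not typical paths of (1.1).

The existence of the estimate [8] and its rate of convergence [1] are classically studied through the size of the class. Section 4 shows that sensitivity is not determined by size. Deterministic bounds in terms of partial sums of the data are known for isotonic regression [9]. Goldman and Trevisan [3] treat Hölder classes against rough data by Young integration. Their estimate controls the functional and uses a $q$-variation norm of the data. We know of no earlier bound on (1.4) for non-Lipschitz classes.

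We borrow two ideas: the no-crossing rule for transport with concave cost on the line [5], and Busemann's construction of metrics from measures on lines [2]. We also use McShane's theorem [6], by which a function satisfying (1.3) on a subset extends to an element of $\mathbf K_\omega$. By truncation, the extension can keep the same bounds. Finally, by equicontinuity, a difference of two elements of $\mathbf K_\omega$ is small in $L_1$ if and only if it is small uniformly.

## 2. Reduction to a transport problem without crossings

Let $\omega$ be concave. Let $T\subset[0,1]$ be finite, and let $\mathbf K(T)$ be the polyhedron of functions on $T$ satisfying (1.3). Write $\chi_t$ for the unit mass at $t$. A pair $(s,t)$, $s\ne t$, is *tight* for $x$ if $x(t)-x(s)=\omega(|t-s|)$.

A signed measure $\mu$ on $T$ is *normal at* $x\in\mathbf K(T)$ if $\int(y-x)\,d\mu\le0$ for all $y\in\mathbf K(T)$. By Farkas' lemma, such a $\mu$ is a nonnegative combination of the measures $\chi_t-\chi_s$ over tight pairs. Two pairs *cross* if their four points are distinct and alternate on the line.

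Fix $\mu$ normal at $x$ and $\bar\mu$ normal at $\bar x$, and put
$$z=x-\bar x,\qquad \nu=\mu-\bar\mu .$$
Pairs tight for $x$ may cross pairs tight for $\bar x$. The first lemma removes these crossings.

**Lemma 2.1.** *There is a representation*

$$\nu=\sum_{s\ne t}\pi(s,t)(\chi_t-\chi_s),\qquad\pi\ge0, \tag{2.1}$$

*in which the pairs with $\pi(s,t)>0$, called routes, satisfy $z(s)\le z(t)$. Moreover, no point is both the start of a route and the end of a route, and no two routes cross.*

**Proof.** By concavity, $\omega(u)=\int_{(0,1]}\min(u,\rho)\,m(d\rho)$ for $0\le u\le1$, where $m((u,1])=\omega_+'(u)$ for $0<u<1$.

Put $P(t)=(t,t^2)$. Let $H_{v,\rho}$ be the open half-plane below the line through $P(v)$ and $P(v+\rho)$. Define
$$d(Q,Q')=\frac12\int_{(0,1]}\int_{\mathbb R}\big|1_{H_{v,\rho}}(Q)-1_{H_{v,\rho}}(Q')\big|\,dv\,m(d\rho).$$
Since $P(t)\in H_{v,\rho}$ exactly when $v<t<v+\rho$, we have $d(P(s),P(t))=\omega(|t-s|)$. The indicator of a half-plane is monotone along a segment, so $d$ is additive along segments. Hence $d$ is a finite pseudometric on the union $G$ of all chords $[P(s),P(t)]$, $s,t\in T$.

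Extend $x$ to $G$ by $x(Q)=\min_{t\in T}(x(t)+d(Q,P(t)))$, and extend $\bar x$ in the same way. Both extensions are 1-Lipschitz for $d$. Write $s\to t$ if some polygonal path in $G$ leads from $P(s)$ to $P(t)$ with $z$ nondecreasing along it. This relation is transitive.

If $(s,t)$ is tight for $x$, then $x$ increases at the maximal rate along the chord from $P(s)$ to $P(t)$. Hence $s\to t$. The same conclusion holds if $(t,s)$ is tight for $\bar x$. Therefore $\nu$ has a representation (2.1) using only pairs $s\to t$. Among these representations, choose one minimizing $\sum\pi(s,t)|t-s|^{1/2}$.

If $(s,t)$ and $(t,u)$ were routes, we could transfer some mass from them to $(s,u)$, or cancel it when $u=s$. This would lower the cost.

Suppose that routes $(s,t)$ and $(s',t')$ cross. Their paths lie in the convex polygon with vertices $P(T)$, and their endpoints alternate on its boundary. So the paths meet. Exchanging their tails gives $s\to t'$ and $s'\to t$. Now, for $t_1<t_2<t_3<t_4$,
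$$\sqrt{t_3-t_1}+\sqrt{t_4-t_2}>\max\big\{\sqrt{t_2-t_1}+\sqrt{t_4-t_3},\ \sqrt{t_4-t_1}+\sqrt{t_3-t_2}\big\}.$$
Transferring mass to $(s,t')$ and $(s',t)$ would therefore lower the cost. Lemma 2.1 is proved.

Divide $T$ into consecutive nonempty cells $J_1,\dots,J_N$. Let $O_i$ be the maximum of $|\nu(J)|$ over sets $J$ of consecutive points of $J_i$.

**Lemma 2.2.** *There are a set $\Gamma$ of pairs $(i,j)$, $i\neq j$, and numbers $f_{ij}$ such that:*

1. *$\nu(J_i)=\sum_{(j,i)\in\Gamma}f_{ji}-\sum_{(i,j)\in\Gamma}f_{ij}$ for every $i$;*
2. *$\min_{J_i}z\le\max_{J_j}z$ and $0<f_{ij}\le\min(O_i,O_j)$ for $(i,j)\in\Gamma$;*
3. *each pair of $\Gamma$ can be assigned to one of its two indices so that no index receives more than two pairs.*

**Proof.** Let $f_{ij}$ be the net mass carried from $J_i$ to $J_j$ in (2.1), and let $\Gamma=\{(i,j):f_{ij}>0\}$. Assertion 1 and the inequality for $z$ are immediate.

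Let $s_1\le s_2$ be the extreme points of $J_i$ joined by routes to $J_j$. A route having an endpoint strictly between $s_1$ and $s_2$ has its other endpoint in $[s_1,s_2]\cup J_j$. Otherwise it would cross a route joining $s_1$ or $s_2$ to $J_j$. Each point only sends or only receives. Hence, when $s_1<s_2$,
$$-f_{ij}=\nu((s_1,s_2))+\theta_1\nu(\{s_1\})+\theta_2\nu(\{s_2\}),\qquad\theta_1,\theta_2\in[0,1].$$
This is a convex combination of the values of $\nu$ on four intervals, so $|f_{ij}|\le O_i$. If $s_1=s_2$, then $|f_{ij}|\le|\nu(\{s_1\})|\le O_i$. Since $f_{ji}=-f_{ij}$, also $|f_{ij}|\le O_j$.

The pairs of $\Gamma$ do not cross, so they form an outerplanar graph. Every such graph has a vertex of degree at most two [4, Ch. 11]. Assign to this vertex its edges, delete it, and repeat. Lemma 2.2 is proved.

## 3. Sensitivity theorems for a concave modulus

**Theorem 3.1.** *Let $\omega$ be concave and let $a,\bar a$ be regular. For $N\ge1$, let $\delta_i$ be the oscillation of $e=a-\bar a$ on $[(i-1)/N,i/N]$. Then, for $2\le r<\infty$,*

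$$\|\hat x(a)-\hat x(\bar a)\|_r\le15r\,\omega(1/N)+2N\Big(\frac1N\sum_{i=1}^N\delta_i^r\Big)^{1/r}, \tag{3.1}$$

*and*

$$\|\hat x(a)-\hat x(\bar a)\|_\infty\le40(2+\log N)\,\omega(1/N)+6N\max_i\delta_i. \tag{3.2}$$

**Proof.** Let $n$ be a multiple of $N$. Put $T=\{1/n,2/n,\dots,1\}$ and $J_i=T\cap((i-1)/N,i/N]$. For $t\in T$, let $b(t)=n(a(t)-a(t-1/n))$, and let $x$ be the Euclidean projection of $b$ on $\mathbf K(T)$. Then $\mu=(b-x)/n$ is normal at $x$. Define $\bar x,\bar\mu$ similarly. In the notation of Section 2,
$$\nu(\{t\})=e(t)-e(t-1/n)-z(t)/n.$$

Put $\eta=\omega(1/N)$ and $\beta_i=N\delta_i$. Let $\zeta_i$ be the midpoint between the extreme values of $z$ on $J_i$. Then $|z-\zeta_i|\le\eta$ on $J_i$, and therefore

$$|N\nu(J_i)+\zeta_i|\le\eta+\beta_i,\qquad NO_i\le|\zeta_i|+\eta+\beta_i. \tag{3.3}$$

Also $\zeta_i-\zeta_j\le2\eta$ for $(i,j)\in\Gamma$. With $\varphi(u)=|u|^{r-2}u$, this gives
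$$\varphi(\zeta_i)-\varphi(\zeta_j)\le2\eta(r-1)(|\zeta_l|+2\eta)^{r-2}$$
for both $l=i$ and $l=j$. By Lemma 2.2,

$$-\sum_i\varphi(\zeta_i)\nu(J_i)=\sum_{\Gamma}f_{ij}\big(\varphi(\zeta_i)-\varphi(\zeta_j)\big)\le4\eta(r-1)\sum_l(|\zeta_l|+2\eta)^{r-2}O_l. \tag{3.4}$$

Let $U^r=N^{-1}\sum|\zeta_i|^r$ and $V^r=N^{-1}\sum\beta_i^r$. From (3.3), (3.4) and Hölder's inequality,
$$U^r\le U^{r-1}(\eta+V)+4\eta(r-1)(U+2\eta)^{r-2}(U+\eta+V).$$
If $U$ exceeded both $2(\eta+V)$ and $14r\eta$, this would give $U\le12\exp(1/7)(r-1)\eta<14r\eta$, a contradiction. Hence
$$U\le14r\eta+2V.$$
Adding $\eta$ gives the discrete form of (3.1). For $r=2+\log N$ we have $\max|\zeta_i|\le N^{1/r}U\le2.72\,U$, which gives the discrete form of (3.2).

Extend $x$ to an element of $\mathbf K_\omega$ and let $n\to\infty$. The mean of $x$ over $T$ is $a(1)$, so the extensions are bounded and equicontinuous. By normality of $\mu$, every uniform limit $x^\circ$ satisfies
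$$\int_0^1(a'-x^\circ)(y-x^\circ)\,dt\le0\quad\text{for all }y\in\mathbf K_\omega.$$
Thus $x\to\hat x(a)$ uniformly, and likewise $\bar x\to\hat x(\bar a)$. Theorem 3.1 is proved.

**Theorem 3.2.** *Let $\omega$ be concave, and put $\psi(\delta)=\min_{N\ge1}(\omega(1/N)+N\delta)$. For $\delta>0$ and $1\le r<\infty$,*
$$\psi(\delta)/20\le\Omega_r(\delta)\le15\max(r,2)\,\psi(\delta).$$

**Proof.** The upper bound follows from (3.1), because $\delta_i\le2\delta$.

For the lower bound take $\bar a=0$. Let $N$ be the least positive integer with $\omega(1/N)\le N\delta$, so that $\psi(\delta)\le2N\delta$. If $N=1$, take $a(t)=\delta t$, for which $\hat x(a)\equiv\delta$.

Otherwise put $m=N-1$ and $a(t)=\delta\pi^{-2}\sin\pi mt$. Since $m\delta<\omega(1/m)$, concavity gives
$$|a'(t)-a'(s)|\le m\delta\min(m|t-s|,1)\le\omega(|t-s|).$$
Hence $\hat x(a)=a'$, and $\|a'\|_1=2m\delta/\pi^2\ge\psi(\delta)/20$. Theorem 3.2 is proved.

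**Remark 3.1.** Since $\psi(\delta)\to0$, the map $\hat x$ extends by continuity to all continuous data with $a(0)=0$, and Theorem 3.1 remains valid. So for concave $\omega$ the smoothing procedure of [7] has the same limit for every uniform approximation of the data. In model (1.1), take $\bar a(t)=\int_0^tx\,ds$. Doob's inequality gives $\mathsf E\delta_i^2\le16\varepsilon^2/N$, so by (3.1) this limit has quadratic risk at most $C\min_N(\omega^2(1/N)+\varepsilon^2N)$.

**Remark 3.2.** For $\omega(t)=Mt$ no logarithm is needed in the uniform norm. Put $z=\hat x(a)-\hat x(\bar a)$ and $Z(t)=\int_0^tz\,ds$. The optimality conditions [7, (3.6)–(3.9)] give $(Z-e)Z''\ge0$ almost everywhere and $Z=e$ at the endpoints. If $|e|\le\delta$, then $Z$ is convex where $Z>\delta$ and concave where $Z<-\delta$. Hence $|Z|\le\delta$. Together with $|Z''|\le2M$, this yields $\Omega_\infty(\delta)=O(\delta^{1/2})$.

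## 4. Examples of instability

All three remaining lower bounds use data that force prescribed pairs to be tight.

Let $\omega$ be any modulus and let $g\in\mathbf K_\omega$. Let $E$ be a finite set of pairs of points of $(0,1)$ that are tight for $g$. Denote by $\mathbf F$ the set of $x\in\mathbf K_\omega$ for which all pairs of $E$ are tight. We call the connected components of the graph $E$ *groups*. For $x\in\mathbf F$, the function $x-g$ is constant on each group.

For a step function $e$ vanishing near $0$ and $1$, let $x^*$ minimize over $\mathbf F$ the functional

$$\Phi(x)=\frac12\|x-g\|_2^2-\int(x-g)\,de. \tag{4.1}$$

The minimizer exists and is unique, because $\Phi$ is strictly convex and its sublevel sets in $\mathbf K_\omega$ are compact in the uniform norm.

**Lemma 4.1.** *For every $\tau>0$ there are regular data with $a(1)=\bar a(1)$ such that $\|a-\bar a\|_q\le\|e\|_q$ for all $1\le q\le\infty$ and*
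$$\|\hat x(a)-\hat x(\bar a)-(x^*-g)\|_\infty<\tau.$$

**Proof.** Put $\mu=\sum_{(s,t)\in E}(\chi_t-\chi_s)$. The penalty $\int(g-x)\,d\mu$ is nonnegative on $\mathbf K_\omega$ and vanishes exactly on $\mathbf F$. By compactness, the minimizer over $\mathbf K_\omega$ of

$$\Phi(x)+\Lambda\int(g-x)\,d\mu \tag{4.2}$$

tends uniformly to $x^*$ as $\Lambda\to\infty$. If $e$ is replaced by zero, the minimizer is $g$.

Fix a large $\Lambda$. Let $\vartheta$ be a smooth probability density with small support around zero, and define
$$\bar a'=g+\Lambda\,\mu*\vartheta,\qquad a=\bar a+e*\vartheta.$$
As the support shrinks, the functional (1.2) for $a$ converges, up to an additive constant, to (4.2). The convergence is uniform on $\mathbf K_\omega$ by equicontinuity. The same holds for $\bar a$ with $e$ replaced by zero. Hence the minimizers converge. Lemma 4.1 is proved.

We shall use the following observation twice. Write $z=x-g$. Suppose that some $x\in\mathbf F$ satisfies $|z|\le H$ and $z(t_1)-z(t_0)\ge c_1>0$. Suppose also that

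$$\int z\,de=\frac{H^2}{c_1}\big(z(t_1)-z(t_0)\big)\quad\text{for all }x\in\mathbf F. \tag{4.3}$$

Then $\Phi(x^*)\le-H^2/2$. So $x^*-g$ increases by at least $c_1/2$ from $t_0$ to $t_1$, and

$$\|x^*-g\|_\infty\ge c_1/4. \tag{4.4}$$

**Theorem 4.1.** *Let $\omega$ be concave and $1\le q<\infty$. The supremum of $\|\hat x(a)-\hat x(\bar a)\|_1$ over regular data with $a(1)=\bar a(1)$ and $\|a-\bar a\|_q\le\delta$ tends to zero with $\delta$ if and only if $\omega(t)/t$ is bounded.*

**Proof.** Sufficiency is essentially the theorem of [7]. Let $\omega(t)\le Mt$ and $z=\hat x(a)-\hat x(\bar a)$. Adding the two variational inequalities gives
$$\|z\|_2^2\le\int z\,d(a-\bar a)=-\int(a-\bar a)z'\,dt\le2M\delta.$$

Now let $\omega(t)/t\to\infty$ as $t\to0$. Put $H=\omega(1)$ and fix $\tau\in(0,1)$. Choose $n\ge2$ with $\omega(\tau/n)\ge H/(2n)$. Divide each interval
$$\Big[\frac{i-1+\tau/2}{n},\ \frac{i-\tau/2}{n}\Big],\qquad1\le i\le n,$$
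into equal parts of a length $\rho$ with $\omega(\rho)\le\omega(\tau/n)/2$. At the nodes of each interval, let $g$ take the values $0$ and $\omega(\rho)$ alternately. Let $E$ consist of the pairs of neighbouring nodes within each interval, ordered so as to be tight. The nodes of the $i$-th interval form the $i$-th group.

On the $i$-th group put $x=g+(i-1)H/(4n)$. Two nodes in groups $i<j$ are at distance $u\ge(\tau+j-i-1)/n$. We have $\omega(\rho)\le\omega(u)/2$ and $(j-i)H/(4n)\le\omega(u)/2$. The last inequality follows from the choice of $n$ if $j=i+1$, and from $\omega(u)\ge Hu$ otherwise. So $g$ and $x$ satisfy (1.3) on the nodes. Extend both to elements of $\mathbf K_\omega$ with values in $[0,H]$.

Let $e=-8H$ on the $n-1$ gaps between the intervals, and $e=0$ elsewhere. Then (4.3) holds with $c_1=H/8$, for $t_0$ in the first group and $t_1$ in the last. Hence $\|x^*-g\|_\infty\ge H/32$, while $\|e\|_q\le8H\tau^{1/q}$. Since $\tau$ is arbitrary, Lemma 4.1 and equicontinuity finish the argument. Theorem 4.1 is proved.

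Below we need the elementary inequality

$$s^\alpha+t^\alpha-(s+t)^\alpha\ge(2-2^\alpha)\min(s,t)^\alpha,\qquad s,t\ge0,\quad 0<\alpha<1. \tag{4.5}$$

It holds because $(s+t)^\alpha-t^\alpha$ decreases in $t$.

**Theorem 4.2.** *For every $\alpha\in(0,1)$ and $\gamma>0$ there is a modulus $\omega$ such that $|\omega(t)/t^\alpha-1|\le\gamma$ for all $t>0$, $\omega(t)/t^\alpha\to1$ as $t\to0$, and*
$$\inf_{\delta>0}\Omega_1(\delta)>0.$$

**Proof.** Put $c=(1-(2/3)^\alpha)/2$. We may assume $\gamma\le c/2$. For $k\ge k_0$ put
$$d_k=2^{-k},\qquad\rho_k=c\,d_k^{2-\alpha},\qquad Z_k=[d_k-k\rho_k,\ d_k+k\rho_k].$$
These intervals are disjoint for large $k_0$, since $k\rho_k/d_k\to0$. Let $\omega_1$ be the concave function obtained from $t^\alpha$ by linear interpolation on each $Z_k$. Its slope on $Z_k$ is $\lambda_k\sim\alpha d_k^{\alpha-1}$. Put
$$\omega(t)=\omega_1(t)+\lambda_k\operatorname{dist}(t,\ d_k+\rho_k\mathbb Z)\quad\text{on }Z_k,$$
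and $\omega(t)=t^\alpha$ elsewhere. Then $0\le\omega'\le2\omega_1'$ almost everywhere, and $\omega(t)=t^\alpha$ at the ends of each $Z_k$. This gives both assertions about $\omega(t)/t^\alpha$ when $k_0$ is large.

To check subadditivity, let $s\le t$ and define $\theta$ by $\theta^{1-\alpha}=1/4$. If $s\le\theta t$, then
$$\omega(s+t)-\omega(t)\le2t^{\alpha-1}s\le s^\alpha/2\le\omega(s).$$
If $s\ge\theta t$, subadditivity follows from (4.5), provided that $\gamma$ is small enough. We may assume this.

Now fix a large $k$ and omit it from the subscripts. Put $\sigma=\lambda\rho/2$, so that $\sigma/d\to\alpha c/2$. Choose $d'\in[d,d+k\rho]$ with $\omega(d')=\omega(d)+\lambda(k-\frac12)\rho$. Put
$$m=\lfloor1/(4d)\rfloor,\qquad b_i=\tfrac18+(i-1)\big(d+(k-\tfrac12)\rho+d'\big),\qquad1\le i\le m.$$
The $i$-th *block* consists of the *low* points $b_i+j\rho/2$ and the *high* points $b_i+d+j\rho/2$, where $0\le j<2k$. At these points put, respectively,
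$$g=\lambda j\rho/2,\qquad g=\omega(d)+\lambda j\rho/2.$$

Let $E$ join low and high points of the same block whose indices $j$ have the same parity. Let it also join the first low point of each block to the last high point of the preceding block. All these pairs are tight. There are $m+1$ groups, numbered $0,\dots,m$. Group $i$ consists of the odd points of block $i$ and the even points of block $i+1$.

Put $x=g+i\sigma$ on group $i$. We check (1.3) for $x$. The same bounds apply to $g$. Since $k\lambda\rho=o(\omega(d))$, high points have larger values than low points in the same or adjacent blocks.

- For a low and a high point of one block, the increment of $g$ equals $\omega$ of their distance when the parities agree. Otherwise it is smaller by $\sigma$.
- Two low or two high points of one block are at distance $u\in[\rho/2,k\rho]$. Their values differ by at most $\lambda u+\sigma\le2\lambda u=o(u^\alpha)$.
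- A high point of block $i$ and a low point of block $i+1$ are at distance at least $d'$. Their values differ by at most $\omega(d')$.
- Any other two points lie in blocks $i<i'$, at distance $u\ge\max(3d/2,(i'-i)d)$. Their values differ by at most
$$\omega(d')+2\sigma u/d\le\big((2/3)^\alpha+c+o(1)\big)u^\alpha\le\omega(u).$$

Since $m\sigma\to\alpha c/8$, we can extend $g$ and $x$ to elements of $\mathbf K_\omega$ with values in $[0,1]$. Put $c_1=\alpha c/10$. Let $e=-1/(c_1k)$ on the intervals
$$[b_i+j\rho,\ b_i+j\rho+\rho/2),\qquad1\le i\le m,\quad0\le j<k,$$
and $e=0$ elsewhere. Each block contains $k$ such intervals, each leading from group $i-1$ to group $i$. Thus (4.3) holds with $H=1$, for $t_0$ in group $0$ and $t_1$ in group $m$.

By (4.4), $\|x^*-g\|_\infty\ge c_1/4$, whereas $\|e\|_\infty=1/(c_1k)\to0$. Lemma 4.1 and equicontinuity give the result. Theorem 4.2 is proved.

## 5. The logarithmic factor in the uniform norm

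**Theorem 5.1.** *Let $\omega(t)=t^\alpha$, $0<\alpha<1$. Then (1.6) holds for all sufficiently small $\delta$, with positive constants $c,C$ depending only on $\alpha$.*

For the lower bound we arrange groups in a tree of depth $k$. The perturbation pushes each group upward and its children downward. Each group above the lowest level must then rise by a fixed amount over a group at most one level below it, and these amounts add up. We construct the tree and establish its geometry before proving the theorem.

We work on a long interval $[0,R]$. Let $k$ be large. Below, $o(1)$ refers to $k\to\infty$ and is uniform in all points and groups. Put
$$\kappa=\alpha/9,\qquad L=\Big\lceil(8k/\kappa)^{1/\alpha}+\big(2k/(2-2^\alpha)\big)^{1/\alpha}\Big\rceil.$$
Let $B$ be the power of two in $[L^3,2L^3)$. For $0\le j\le k$ put
$$D_j=B^{3j+1},\qquad G_j=B^{3j+3},$$
and let $R\ge5G_k$.

A node $v$ of level $j$ has an *anchor* $s_0$ and a direction. Starting from $s_0$, make the following steps in that direction:

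1. $L$ steps of length $1$;
2. one step of each of the lengths $2,4,\dots,G_j$;
3. $B-1$ steps of length $D_j$.

Let $S_v$ be the set of points reached, not including $s_0$. Its last $B$ points are *supports*, and the others are *chain points*. Denote the first support by $s_1$.

If $j\ge1$, each support is the anchor of two nodes of level $j-1$ with opposite directions. These are children of $v$. The root has level $k$, anchor $0$ and positive direction. Put $S=\bigcup_vS_v$.

The *descendants* of a support are the points of the two nodes anchored there and of all later generations. The *crown* of $v$ consists of its supports and their descendants.

The set $S_v$ lies within $3G_j$ of its anchor. Hence the descendants of a support of level $j$ lie within $4D_j/B$ of it, and the crown lies within $G_j/B$ of $s_1$. Furthermore, for a support $s$ of level $j$,

$$|p-s|\ge D_j/2\quad\text{if }p\in S\text{ is neither }s\text{ nor a descendant of }s. \tag{5.1}$$

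Indeed, this is clear for the anchor of the node containing $s$ and for the descendants of that anchor. For all other points, downward induction on $j$ gives a distance of at least $D_{j+1}/2-3G_j\ge G_j$. In particular, the points constructed are distinct integers in $(0,R)$.

Define heights $\phi$ from the root downward, starting with $\phi(0)=0$. At the chain points of $v$ and at $s_1$, put
$$\phi(s)=\phi(s_0)+\kappa|s-s_0|^\alpha.$$
Between each two consecutive such points $s,s'$, choose a *peak* $h$ and its height by

$$\phi(h)=\phi(s)+|h-s|^\alpha=\phi(s')+|h-s'|^\alpha. \tag{5.2}$$

Since $\kappa<(2/3)^\alpha-(1/3)^\alpha$, the peak exists and lies in the middle third of the segment. Let $h_v$ be the last peak. At the remaining supports put

$$\phi(s)=\phi(h_v)-|s-h_v|^\alpha. \tag{5.3}$$

Let $S_v^+$ consist of $S_v$ and the peaks of $v$.

**Lemma 5.1.** *For large $k$, all nodes $v$, all $u\in S_v^+$ and all $p\in S$,*

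$$\phi(p)+|p-u|^\alpha-\phi(u)\ge\frac\kappa4\operatorname{dist}(p,S_v)^\alpha. \tag{5.4}$$

**Proof.** Let $v$ have level $j$. Its crown has diameter at most $2G_j/B$ and is at distance at least $G_j/4$ from $h_v$. So for $p,p'$ in the crown,

$$\big||p-h_v|^\alpha-|p'-h_v|^\alpha\big|\le(G_j/4)^{\alpha-1}|p-p'|=o(1)|p-p'|^\alpha. \tag{5.5}$$

We first show, by upward induction on $j$, that on the set formed by the anchor, the chain points and the crown of $v$,

$$|\phi(p)-\phi(p')|\le2\kappa|p-p'|^\alpha,\qquad\phi(p)-\phi(s_0)\ge\frac\kappa2|p-s_0|^\alpha. \tag{5.6}$$

For one support $s$ and its descendants, the first inequality follows from the induction hypothesis. When $p,p'$ are on opposite sides of $s$, use that $\phi(p)-\phi(s)$ and $\phi(p')-\phi(s)$ both lie in $[0,2\kappa|p-p'|^\alpha]$.

If $p,p'$ equal or descend from different supports $s,s'$, then (5.3) and (5.5) give
$$|\phi(p)-\phi(p')|\le o(1)|s-s'|^\alpha+4\kappa(4D_j/B)^\alpha=o(1)|p-p'|^\alpha.$$
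Thus the first inequality of (5.6) holds on the crown.

On the set consisting of $s_0$, the chain points and $s_1$, both inequalities hold with the constant $\kappa$. Replacing $s_1$ by another point of the crown changes its position by $o(G_j)$ and its height by $o(G_j^\alpha)$. Since $s_0$ and the chain points are at distance at least $G_j$ from $s_1$, this completes the induction. Applied to the root, (5.6) gives the first inequality on all of $S$.

For $u\in S_v$, inequality (5.4) is now immediate. Let $u=h$ be the peak between $s$ and $s'$, and put $d=|s-s'|$. If $p$ is $s$ or $s'$, both sides of (5.4) vanish.

Suppose that $h=h_v$ and that $p$ equals or descends from a support $s''$ of $v$. By (5.3), (5.5) and (5.6), the left side of (5.4) is at least $(\kappa/2-o(1))|p-s''|^\alpha$.

Every other $p\in S$ is at distance $\rho\ge d/2$ from the segment between $s$ and $s'$. This follows from the lengths of the steps and from (5.1) applied to the anchor. Let $s$ be the end nearer to $p$. Since $|h-s|\le2\rho$, the left side of (5.4) equals
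$$\phi(p)-\phi(s)+(\rho+|h-s|)^\alpha-|h-s|^\alpha\ge(3^\alpha-2^\alpha-2\kappa)\rho^\alpha\ge\kappa\rho^\alpha.$$
Here we used $3^\alpha-2^\alpha\ge\alpha/3=3\kappa$. Lemma 5.1 is proved.

**Proof of Theorem 5.1.** The upper bound follows from (3.2) with $N=\lceil(\delta^{-1}\log(1/\delta))^{1/(1+\alpha)}\rceil$.

For the lower bound put
$$g(t)=\min_{p\in S}\big(\phi(p)+|t-p|^\alpha\big),\qquad0\le t\le R.$$
This function satisfies (1.3), and by (5.4) it equals $\phi$ on every $S_v^+$. Let $E$ consist of the tight pairs appearing in (5.2) and (5.3). The groups are then the sets $S_v^+$.

Put $c_0=(12/\kappa)^{1/\alpha}$ and $A=(2+2c_0)k$. Define the step function $e$, vanishing near $0$ and $R$, by
$$de=A\sum_{w\ne\text{root}}\big(\chi_{\text{anchor of }w}-\chi_{\text{first point of }w}\big).$$
The corresponding unit intervals do not overlap, so $\|e\|_\infty=A$. If $v$ has positive level, the mass of $de$ on $S_v$ is at least $(2B-1)A\ge BA$.

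Let $x$ minimize (4.1) over $\mathbf F$ on $[0,R]$. Put $z=x-g$, and let $z_v$ be its value on $S_v^+$. We claim that

$$\|z\|_\infty\ge\kappa k/8. \tag{5.7}$$

We may assume $\|z\|_\infty\le k$. It suffices to show that every node $v$ of level $j\ge1$ admits a node $w$ of level at least $j-1$ with $z_v\ge z_w+\kappa/4$. Indeed, $k$ applications starting from the root then give (5.7).

Suppose that some $v$ admits no such $w$. Put
$$y(t)=\max_{u\in S_v^+}\big(x(u)-|t-u|^\alpha\big),\qquad Q=\{t:x(t)=y(t)\}.$$
Then $y\le x$ and $S_v^+\subset Q$. If $t\in Q$ and $u$ attains the maximum, then

$$g(t)+|t-u|^\alpha-g(u)=z_v-z(t)\le2k. \tag{5.8}$$

*The set $Q$ meets no other group.* If it contains a peak of $w\ne v$, then by tightness and the triangle inequality it also contains a point of $S_w$. So let $p\in Q\cap S_w$. By (5.4) and (5.8), we have $z_v-z_w\ge\kappa/4$ and $\operatorname{dist}(p,S_v)\le L$.

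By our supposition, the first inequality forces $w$ to have level at most $j-2$. Then $p$ descends from a support of level $j-1$, and (5.1) gives
$$\operatorname{dist}(p,S_v)\ge D_{j-1}/2-4D_{j-1}/B>L.$$
This is a contradiction.

*The set $Q$ has measure at most $(1+2c_0)B$.* For $t\in Q$, choose $u$ as in (5.8), and choose $p\in S$ attaining the minimum in $g(t)$. By (4.5) and (5.4),
$$\begin{aligned}2k&\ge\big(\phi(p)+|p-u|^\alpha-\phi(u)\big)+\big(|t-p|^\alpha+|t-u|^\alpha-|p-u|^\alpha\big)\\&\ge\frac\kappa4\operatorname{dist}(p,S_v)^\alpha+(2-2^\alpha)\min(|t-p|,|t-u|)^\alpha.\end{aligned}$$
Hence $t$ is within $L$ of $S_v^+$. The $L$-neighbourhoods of the chain points and peaks of $v$ have total measure at most
$$4L\big(L+(3k+3)\log_2B\big)\le L^3\le B,$$
because $L\ge k$ and $k$ is large.

It remains to consider $t\in Q$ within $L$ of a support $s$ of $v$. One of the children $w$ anchored at $s$ has a point $p$ with $|t-p|\le1$ and $|t-s|\le|p-s|\le L$. For this point $\operatorname{dist}(p,S_v)=|p-s|$. By (5.4),
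$$\frac\kappa4|p-s|^\alpha+z_w-z_v\le x(p)+|p-u|^\alpha-x(u)\le x(t)+|t-u|^\alpha-x(u)+2=2.$$
Since $z_v-z_w<\kappa/4$, we get $|t-s|\le c_0$. There are $B$ supports, so the measure bound follows.

Now put $x_\tau=\max(x,y+\tau)$. This function satisfies (1.3). For small $\tau>0$ it equals $x+\tau$ on $S_v^+$ and equals $x$ on all other groups. Hence $x_\tau\in\mathbf F$. Also $(x_\tau-x)/\tau\to1_Q$ boundedly as $\tau\downarrow0$. Therefore
$$\lim_{\tau\downarrow0}\frac{\Phi(x_\tau)-\Phi(x)}\tau=\int_Qz\,dt-\int_{S_v}de\le(1+2c_0)kB-AB<0.$$
This contradicts the minimality of $x$ and proves (5.7).

Finally, pass to $[0,1]$ by replacing $g(t)$, $x(t)$ and $e(t)$ with $R^{-\alpha}g(Rt)$, $R^{-\alpha}x(Rt)$ and $R^{-1-\alpha}e(Rt)$. This preserves (1.3) and multiplies $\Phi$ by a positive constant. Given a small $\delta$, choose
$$k=\Big\lfloor c'\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\rfloor,\qquad R=(A/\delta)^{1/(1+\alpha)}.$$
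Since $\log G_k=O(k\log k)$, we have $R\ge5G_k$ when $c'=c'(\alpha)$ is small enough. The rescaled perturbation has uniform norm $\delta$. By Lemma 4.1 and (5.7),
$$\Omega_\infty(\delta)\ge\frac{\kappa k}{8}R^{-\alpha}\ge c''(k\delta^\alpha)^{1/(1+\alpha)},$$
where $c''>0$ depends only on $\alpha$. Theorem 5.1 is proved.
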